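# Testing Acyclic Probabilistic Circuits Using Paths with Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a test path in a probabilistic circuit can be improved by cutting it, that is, by fixing some of the wires on the path itself. We show that the improvement can be exponential. For Boolean circuits with at most $N$ paths from the tested wire to the output, the worst-case attenuation of test paths with $g$ gaps, relative to general value injection experiments, is $2^{\Theta(N^{1/(g+1)})}$ for every fixed $g\ge 0$. In particular, ordinary test paths can lose a factor exponential in $N$; the previous lower bound was less than $N^{1.24}$. With $\lfloor\log_2 N\rfloor$ gaps the attenuation is at most $N^4$, for any depth, fan-in and gate functions, and $\Omega(\log N)$ gaps are necessary for a polynomial bound. With function injection, the bound $N^4$ holds over every alphabet. However, neither NOT nor any other injected function reduces the attenuation to $N$, which answers a question of Angluin et al. (2009a).

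**Keywords:** probabilistic circuits, causal Bayesian networks, value injection queries, test paths, path attenuation

## 1. Introduction

In a gene interaction network or a causal Bayesian network (Pearl, 2000), one variable may influence another along many routes. An experimenter who wants to detect this influence can select one route and hold every variable outside it constant. A basic question is how much of the influence such an experiment can miss.

The question has a precise form in the model of **value injection queries** (Angluin et al., 2009b), where a learner may fix any wires of a circuit but sees only the output. A **test path** for a wire $w$ frees one directed path from $w$ to the output and fixes everything else. In a deterministic circuit, any difference between two values of $w$ that some experiment reveals is also revealed by a test path. Several learning algorithms rest on this fact (Angluin et al., 2008, 2009b).

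Angluin et al. (2009a) study test paths in probabilistic circuits. Over three or more symbols, test paths can miss a difference entirely. Over two symbols they lose at most an **attenuation factor** determined by the circuit graph. If there are $N$ paths from $w$ to the output and the graph is transitively reduced, this factor is at most $N$, and that is tight. For general graphs their bound charges each path a factor of two for every wire on it that originates a shortcut, so it can be exponential in $N$. Their examples with shortcuts have $k^\ell$ paths and attenuation $(2k-3)^\ell$, which is below $N^{1.24}$. They ask whether injecting the NOT function brings the attenuation down to $N$. We know of no later improvement of these bounds.

In this paper we ask a different question: *can it help to fix wires on the path being tested?* In a transitively reduced circuit this destroys the signal. With shortcuts, however, the signal on a path may be canceled by signals that bypass part of it, and a gap in the path upsets the cancellation. We show that ordinary test paths can suffer attenuation exponential in $N$, that $g$ gaps reduce the exponent to $\Theta(N^{1/(g+1)})$, and that $\Theta(\log N)$ gaps are necessary and sufficient for polynomial attenuation.

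Cancellation between paths is familiar in linear causal models (Wright, 1934; Uhler et al., 2013). Our lower bound needs it to occur in nearly all test paths at once. We arrange this by realizing, as the inclusion order on the paths of a circuit, a partial order with extremal Möbius function (Ziegler, 1991; Adamaszek, 2014). Our upper bound allows nonlinear gates. Its main new ingredient is an inequality for two-state Markov chains whose constant is independent of the length of the chain.

In Section 2 we define gaps and give the example behind our lower bounds. Section 3 contains three lemmas. In Section 4 we prove the upper bound (Theorem 4). In Section 5 we prove the lower bound (Theorem 7), deduce the tradeoff above (Corollary 8), and show that for affine gates the worst-case attenuation of ordinary test paths is $\Theta(4^{N/5})$. Section 6 applies these results to verifying a circuit by queries. Section 7 treats larger alphabets and the question about NOT.

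## 2. Model

We use the model of Angluin et al. (2009a) and add the notion of a gap. Logarithms are to base 2.

### 2.1 Circuits and Experiments

A **probabilistic circuit** $C$ over a finite alphabet $\Sigma$ is a directed acyclic graph whose nodes are called **wires**, with a distinguished **output wire** $z$. The in-neighbors of a wire are its **inputs**. Each wire has a **gate**, which maps the values of its inputs to a distribution on $\Sigma$. The circuit is **Boolean** if $\Sigma=\{0,1\}$.

An **experiment** $e$ **fixes** some wires to symbols and leaves the others **free**. The free wires are evaluated in topological order, with independent randomness at each gate, and $C(e)$ is the resulting distribution of $z$. A **query** returns one sample from $C(e)$. We write $e|_{w=\sigma}$ for $e$ modified to fix $w$ to $\sigma$. We write $p\le e$ if every wire fixed by $e$ is fixed to the same symbol by $p$.

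Let $d$ denote total variation distance. Circuits $C$ and $C'$ with the same wires and output are **$\varepsilon$-behaviorally equivalent** if $d(C(e),C'(e))\le\varepsilon$ for every $e$.

A directed path is **free** in $e$ if all its wires are free, and $\pi(e,w)$ is the number of free paths from $w$ to $z$. In a Boolean circuit, the **effect** of a free wire $w$ is
$$\Delta(e,w)=C(e|_{w=1})(1)-C(e|_{w=0})(1).$$

A Boolean circuit is **affine** if the probability that each gate outputs 1 is an affine real function of its inputs. Each edge then has a coefficient, and the **weight** $t_P$ of a path $P$ is the product of its coefficients. Linearity of expectation gives the path rule of Wright (1934):
$$\Delta(e,w)=\sum_{P}t_P,\tag{1}$$
where $P$ ranges over the free paths from $w$ to $z$.

### 2.2 Gaps and Attenuation

An experiment is a **$g$-gap test path** for $w$ if it leaves $w$ and $z$ free and there is a directed path $P$ from $w$ to $z$ such that

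- every wire outside $P$ is fixed, and
- the fixed wires on $P$ form at most $g$ runs of consecutive wires, called **gaps**.

A 0-gap test path is an ordinary test path. A **shortcut** of $P$ is an edge between two nonconsecutive wires of $P$. A signal can cross a gap only by a shortcut.

The **worst-case attenuation** $A_g(N)$ is the least $A$ such that, for every Boolean circuit, experiment $e$ and free wire $w$ with $1\le\pi(e,w)\le N$, some $g$-gap test path $p\le e$ for $w$ satisfies
$$|\Delta(e,w)|\le A\,|\Delta(p,w)|.$$
Note that $A_g(N)$ is nonincreasing in $g$.

### 2.3 Example: The Ladder $C_m$

The **ladder** $C_m$ has $10m$ wires, arranged in two directed paths:
$$w=a_{1,1},\dots,a_{1,5},\ a_{2,1},\dots,a_{2,5},\ \dots,\ a_{m,1},\dots,a_{m,5},$$
$$b_{m,1},\dots,b_{m,5},\ b_{m-1,1},\dots,b_{m-1,5},\ \dots,\ b_{1,1},\dots,b_{1,5}=z.$$
The only other edges are the **rungs** $(a_{i,j},b_{i,j})$. The fan-in is two, and there are $5m$ paths from $w$ to $z$, one path $P_{i,j}$ through each rung. The wires of $P_{i',j'}$ all lie on $P_{i,j}$ exactly when $i'<i$ or $(i',j')=(i,j)$.

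Set
$$c=\frac{3}{5(5\cdot4^{m-1}-2)},\qquad t_1=c,\qquad t_i=-5c(-4)^{i-2}\quad(2\le i\le m).$$
Then $5\sum_i|t_i|=1$ and $5(t_1+\dots+t_i)=5c(-4)^{i-1}$.

The gate of $w$ is a constant, and every other $a$-wire copies its predecessor. Give $b_{i,j}$ mass $|t_i|$, and let $T_{i,j}$ be the total mass of the $b$-wires up to and including $b_{i,j}$. With probability $|t_i|/T_{i,j}$, the wire $b_{i,j}$ copies $a_{i,j}$, negating it if $t_i<0$. Otherwise it copies the preceding $b$-wire. These gates are affine, and the product of the coefficients along $P_{i,j}$ telescopes to $t_i$.

By (1), the experiment $e$ that leaves everything free has
$$|\Delta(e,w)|=5\cdot4^{m-1}c>3/5.$$
A test path along $P_{1,j}$ has effect $c<4^{-m}$. A test path along $P_{i,j}$ with $i\ge2$ has effect
$$t_i+5(t_1+\dots+t_{i-1})=0.$$
Thus ordinary test paths lose a factor of $5\cdot4^{m-1}$.

Now let $m\ge2$, take a test path along $P_{m,1}$, and fix $a_{m,1}$. The remaining free paths are the $P_{i,j}$ with $i<m$. This one gap raises the absolute effect from zero to $|\Delta(e,w)|/4$.

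## 3. Preliminary Results

The first lemma lets us fix wires that the tested wire cannot reach. It is a form of Lemmas 4 and 5 of Angluin et al. (2009a).

**Lemma 1** *Let $w$ be free in an experiment $e$ on a Boolean circuit. Let $V$ be a set of free wires such that $w\notin V$ and every free input of a wire in $V$ is in $V$. Then $\Delta(e,w)$ is a convex combination of the effects $\Delta(e|_{V=y},w)$ for $y\in\{0,1\}^V$.*

**Proof** The wires of $V$ can be evaluated before all other free wires, and their joint distribution does not depend on the value given to $w$. Condition on their values. ■

The next lemma finds a path along which the product of the sensitivities of the gates is large. It does not say that any experiment exhibits this product. The decomposition in the proof follows Lemmas 6 and 10 of Angluin et al. (2009a). We allow any alphabet, for use in Section 7.

**Lemma 2** *Let $w$ be free in $e$, and suppose $D=d(C(e|_{w=\sigma}),C(e|_{w=\tau}))>0$. Then there exist*

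- *a test path $p\le e$ with free wires $w=v_0,v_1,\dots,v_\ell=z$,*
- *pairs of symbols $(\sigma_i,\tau_i)$ for $0\le i\le\ell$, with $(\sigma_0,\tau_0)=(\sigma,\tau)$, and*
- *sets $S_i\subseteq\Sigma$ for $1\le i\le\ell$, with $\sigma_i\in S_i$ and $\tau_i\notin S_i$,*

*with the following property. Give the wires off the path their values in $p$, and give $v_j$ the value $\sigma_j$ for $j<i-1$. Let $\lambda_i$ be the increase in the probability that the gate of $v_i$ outputs a symbol of $S_i$ when $v_{i-1}$ changes from $\tau_{i-1}$ to $\sigma_{i-1}$. Then every $\lambda_i$ is positive, and*
$$\lambda_1\cdots\lambda_\ell\ge D/\pi(e,w).$$

**Proof** We use induction on the number of free wires. If $w=z$, take $\ell=0$. Otherwise $z$ is free, because $D>0$. Let $u$ be the first free wire other than $w$ in a topological order. Its only possible free input is $w$. Let $B_\sigma$ and $B_\tau$ be its distributions when $w$ is $\sigma$ and $\tau$, and let $\lambda=d(B_\sigma,B_\tau)$.

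Write $F(\alpha,B)=\sum_yB(y)\,C(e|_{w=\alpha,u=y})$. Then
$$D\le d\big(F(\sigma,B_\sigma),F(\sigma,B_\tau)\big)+d\big(F(\sigma,B_\tau),F(\tau,B_\tau)\big).$$
By convexity, there is a symbol $y$ for which the second term is at most
$$D_2=d\big(C(e|_{u=y,w=\sigma}),C(e|_{u=y,w=\tau})\big).$$
If $\lambda=0$ then $D_2\ge D$, and we apply the inductive hypothesis to $e|_{u=y}$.

Suppose $\lambda>0$, so that $w$ is an input of $u$. Let $S=\{\alpha:B_\sigma(\alpha)>B_\tau(\alpha)\}$. We have $B_\sigma-B_\tau=\lambda(B^+-B^-)$ for distributions $B^+$ on $S$ and $B^-$ on its complement. By convexity, there are $\sigma'\in S$ and $\tau'\notin S$ such that the first term is at most $\lambda D_1$, where
$$D_1=d\big(C(e|_{w=\sigma,u=\sigma'}),C(e|_{w=\sigma,u=\tau'})\big).$$

Let $\pi_1=\pi(e|_{w=\sigma},u)$ and $\pi_2=\pi(e|_{u=y},w)$. A free path from $w$ that contains $u$ begins with the edge $(w,u)$, so $\pi(e,w)=\pi_1+\pi_2$. Also, $\pi_j=0$ implies $D_j=0$. Since $D\le\lambda D_1+D_2$, one of the ratios $\lambda D_1/\pi_1$ and $D_2/\pi_2$ is defined and is at least $D/\pi(e,w)$.

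If the second ratio qualifies, apply the inductive hypothesis to $e|_{u=y}$. Otherwise apply it to $e|_{w=\sigma}$, the wire $u$ and the symbols $\sigma',\tau'$. Prepend $w$ to the resulting path, taking $S_1=S$, so that $\lambda_1=\lambda$. ■

The third lemma concerns a function that can see every state of a Markov chain. It bounds the dependence of the function on the last state, using only experiments that run an initial part of the chain and fix the rest. The case $m=1$ is the doubling step in Lemma 10 of Angluin et al. (2009a). Repeating that step would cost a factor of $2^m$, but a factor of 4 is enough.

**Lemma 3** *Let $X_0,\dots,X_m$, with $m\ge1$, be a Markov chain on $\{0,1\}$ such that*
$$\Pr[X_i=1\mid X_{i-1}]=\rho_i+\lambda_iX_{i-1},\qquad\lambda_i\ge0.$$
*Write $\delta[Y]=E[Y\mid X_0=1]-E[Y\mid X_0=0]$. Suppose $h:\{0,1\}^{m+1}\to\mathbb R$ satisfies*
$$|\delta[h(X_0,\dots,X_i,y)]|\le\varepsilon$$
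*for all $0\le i\le m$ and $y\in\{0,1\}^{m-i}$. Then*
$$\lambda_1\cdots\lambda_m\,|h(1^m1)-h(1^m0)|\le4\varepsilon.$$
*If $m=1$, the bound improves to $2\varepsilon$.*

**Proof** Define
$$\begin{aligned}
L_i(y)&=\delta[h(X_0,\dots,X_i,y)],\\
M_i(y)&=\delta[X_i\,h(X_0,\dots,X_i,y)],\\
R_i(y)&=M_i(y)-\lambda_1\cdots\lambda_i\,h(1^{i+1}y).
\end{aligned}$$
Then $R_0=0$. For $i\ge1$, averaging over $X_i$ gives $M_i(y)=\rho_iL_{i-1}(1y)+\lambda_iM_{i-1}(1y)$, and hence
$$R_i(y)=\rho_iL_{i-1}(1y)+\lambda_iR_{i-1}(1y).$$
The coefficients are nonnegative, and their sum is at most 1 because it is a probability. By induction, $|R_i(y)|\le\varepsilon$ for all $i$ and $y$.

Averaging over $X_m$ also gives
$$L_m=\rho_mL_{m-1}(1)+(1-\rho_m)L_{m-1}(0)+\lambda_m\big(M_{m-1}(1)-M_{m-1}(0)\big).$$
Therefore $\lambda_m|M_{m-1}(1)-M_{m-1}(0)|\le2\varepsilon$, and
$$\lambda_1\cdots\lambda_m\,|h(1^m1)-h(1^m0)|\le2\varepsilon+\lambda_m|R_{m-1}(1)-R_{m-1}(0)|.$$
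The last term is at most $2\varepsilon$, and it vanishes when $m=1$. ■

## 4. An Upper Bound for Test Paths with Gaps

The following bound depends only on the number of paths and the number of gaps.

**Theorem 4** *Let $N\ge1$, $g\ge0$ and $s=\lfloor N^{1/(g+1)}\rfloor$. Then*
$$A_g(N)\le N\cdot8^{(g+1)s-1}.$$
*In particular, $A_g(N)\le N^4$ for all $g\ge\lfloor\log N\rfloor$.*

We prove the theorem in Sections 4.1–4.4. Fix a Boolean circuit $C$, an experiment $e$ and a free wire $w$ with $\pi(e,w)\le N$. We may assume that $\Delta(e,w)\ne0$.

### 4.1 Restricting to One Path

Apply Lemma 2 and permanently fix the wires off the resulting path. On each $v_i$, rename $\sigma_i$ as 1 and $\tau_i$ as 0. This gives a Boolean circuit $K$ on the wires $v_0,\dots,v_\ell$, whose edges are those of the path and its shortcuts. It has at most $N$ paths from $v_0$ to $v_\ell$.

When $v_0,\dots,v_{i-2}$ are 1, changing $v_{i-1}$ from 0 to 1 raises the probability that $v_i=1$ by $\lambda_i>0$. Moreover,
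$$\lambda_1\cdots\lambda_\ell\ge|\Delta(e,w)|/N.\tag{2}$$
A $g$-gap test path for $v_0$ in $K$ gives a $g$-gap test path $p\le e$ in $C$ with the same absolute effect. We may therefore work in $K$.

### 4.2 Choosing the Blocks

We divide $v_0,\dots,v_\ell$ into intervals, called **blocks**. A shortcut is **internal** if both its ends are in the same block.

**Lemma 5** *There is a division into at most $g+1$ blocks, each with at most $s-1$ internal shortcuts.*

**Proof** Start the first block at $v_0$. Having started a block at $v_a$, find the least $b$ such that at least $s$ shortcuts have both ends among $v_a,\dots,v_b$, and start the next block at $v_b$. If there is no such $b$, the current block is the last. Every block then has fewer than $s$ internal shortcuts.

There are at least $s+1$ paths from the start of one block to the start of the next: one that uses no shortcut, and one for each of the $s$ shortcuts. If there are $j+1$ blocks, concatenating these paths gives $(s+1)^j\le N<(s+1)^{g+1}$. Hence $j\le g$. ■

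Call a wire **marked** if it is the tail of an internal shortcut, or if it ends a block other than the last. The output $v_\ell$ is not marked. The number $\mu$ of marked wires satisfies
$$\mu\le(g+1)(s-1)+g=(g+1)s-1.\tag{3}$$
Any number of unmarked wires may have shortcuts into later blocks.

### 4.3 Moving the Tested Wire Backward

Let $E_a$ be the set of experiments on $K$ in which

- $v_0,\dots,v_{a-1}$ are fixed to 1 and $v_a$ is free, and
- the free wires of each block form a directed path, possibly empty.

These paths may use internal shortcuts. Let $\varepsilon_a=\max_{q\in E_a}|\Delta(q,v_a)|$. The next lemma moves the tested wire across a whole run of unmarked wires at constant cost.

**Lemma 6** *Let $0\le a<b\le\ell$.*

1. *If $b=a+1$, then $\lambda_b\,\varepsilon_b\le2\varepsilon_a$.*
2. *If none of $v_a,\dots,v_{b-1}$ is marked, then $\lambda_{a+1}\cdots\lambda_b\,\varepsilon_b\le4\varepsilon_a$.*

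**Proof** In part 2, the wires $v_a,\dots,v_b$ lie in one block. In both parts, no shortcut has both ends among these wires. So when the earlier wires are fixed to 1, they form a Markov chain as in Lemma 3, with coefficients $\lambda_{a+1},\dots,\lambda_b$.

Choose $p\in E_b$ attaining $\varepsilon_b$. Let $h(x_a,\dots,x_b)$ be the probability of output 1 when $p$ is modified to fix $v_a,\dots,v_b$ to $x_a,\dots,x_b$. Then
$$|h(1,\dots,1,1)-h(1,\dots,1,0)|=\varepsilon_b.$$
The quantities in the hypothesis of Lemma 3 are the effects $\Delta(q,v_a)$, where $q$ is obtained from $p$ by freeing $v_a,\dots,v_i$ and fixing $v_{i+1},\dots,v_b$, for some $a\le i\le b$. It suffices to show that every such $q$ has $|\Delta(q,v_a)|\le\varepsilon_a$.

Let $v_b,u_1,\dots,u_r$ be the path of wires that $p$ leaves free in the block of $v_b$. If $i=b$, then $q\in E_a$. If $i<b$ and $v_a$ and $v_b$ are in different blocks, then we are in part 1. The free wires of $q$ in those two blocks form the paths $v_a$ and $u_1,\dots,u_r$, so again $q\in E_a$.

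In the remaining case, $i<b$ and $v_a,\dots,v_b$ share a block. Let $u_j$ be the first of $u_1,\dots,u_r$ with an input among $v_a,\dots,v_i$, and put $j=r+1$ if there is none. Lemma 1 applies to $q$, the tested wire $v_a$ and the set $V=\{u_1,\dots,u_{j-1}\}$. Once $V$ is fixed, the free wires of the block are
$$v_a,\dots,v_i,\ u_j,\dots,u_r.$$
In part 1 we have $i=a$, so these form a directed path by the choice of $j$. In part 2 we have $j=r+1$, because an edge from one of $v_a,\dots,v_i$ to one of $u_1,\dots,u_r$ would be an internal shortcut. So they form a path in this case too. The other blocks are unchanged. Thus $\Delta(q,v_a)$ is a convex combination of effects of experiments in $E_a$, as required. ■

### 4.4 Completing the Proof

Let $v_b$ be the wire after the last marked wire, taking $b=0$ if no wire is marked. With the earlier wires fixed to 1, the wires $v_b,\dots,v_\ell$ form a Markov chain inside the last block. Leaving them all free shows that $\varepsilon_b\ge\lambda_{b+1}\cdots\lambda_\ell$.

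Now move back from $v_b$ to $v_0$. Use part 1 of Lemma 6 at each marked wire, and part 2 on the run of unmarked wires that precedes it, if there is one. Each marked wire accounts for a factor of at most $2\cdot4$, so
$$\varepsilon_0\ge8^{-\mu}\lambda_1\cdots\lambda_\ell.\tag{4}$$

An experiment in $E_0$ attaining $\varepsilon_0$ leaves $v_\ell$ free, since its effect is nonzero. Its free wires form at most $g+1$ directed paths, at most one in each block. Join each of these paths to the next through the consecutive wires $v_i$ between them, all of which are fixed. This exhibits the experiment as a $g$-gap test path.

The first claim of Theorem 4 follows from (2), (3) and (4). For $g=\lfloor\log N\rfloor$ we have $s=1$, and the bound is $N\cdot8^g\le N^4$. ■

## 5. Lower Bounds on Attenuation with Gaps

One gap overcomes the cancellation in a ladder, so we use more ladders than there are gaps. As in Theorem 18 of Angluin et al. (2009a), we connect circuits **in series**, identifying the output of each with the inputless wire $w$ of the next. If one of these junction wires is fixed, the effect of the first wire is zero. Otherwise the junction values form a two-state Markov chain, and the effects of the copies multiply.

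**Theorem 7** *For all integers $N\ge1$, $g\ge0$ and $r\ge1$,*
$$A_g(N)\ge4^{\,r\lfloor N^{1/(g+r)}/5\rfloor}.$$
*This holds even for affine circuits of fan-in two.*

**Proof** Let $m=\lfloor N^{1/(g+r)}/5\rfloor$. The claim is trivial if $m=0$. Otherwise, choose an experiment on $C_m$ that maximizes the absolute effect of $w$, and call the maximum $B$. By Section 2.3, $B\ge4^mc$, while every ordinary test path has absolute effect at most $c$.

Connect $g+r$ copies of $C_m$ in series, and let $e$ perform the chosen experiment on every copy. For the first wire $w$, we have $\pi(e,w)\le(5m)^{g+r}\le N$ and $|\Delta(e,w)|=B^{g+r}$.

Let $p$ be a $g$-gap test path with nonzero effect. It leaves every junction free, so each gap lies inside one copy. Hence $p$ is an ordinary test path on at least $r$ copies, and
$$|\Delta(p,w)|\le c^rB^g\le4^{-mr}|\Delta(e,w)|.$$
■

Together, the two bounds answer the question in the introduction.

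**Corollary 8** *For every fixed $g\ge0$,*
$$A_g(N)=2^{\Theta(N^{1/(g+1)})}.$$
*If the number of gaps is a function $g(N)$, then $A_{g(N)}(N)$ is bounded by a polynomial in $N$ if and only if $g(N)=\Omega(\log N)$.*

**Proof** The first claim follows from Theorem 4 and the case $r=1$ of Theorem 7.

Suppose $g(N)\ge\gamma\log N$ for a constant $\gamma>0$ and all large $N$. Theorem 4 with $\lfloor\gamma\log N\rfloor$ gaps has $s\le2^{1/\gamma}$, and so gives a polynomial bound.

Otherwise, writing $g=g(N)$, the quantity $x=(\log N)/(2g+2)$ is unbounded. Theorem 7 with $r=g+1$ gives
$$\log A_g(N)\ge(2g+2)\lfloor2^x/5\rfloor=\frac{\lfloor2^x/5\rfloor}{x}\log N,$$
which is not $O(\log N)$. ■

A ladder with $N=5m$ paths attenuates ordinary test paths by $1.25\cdot4^{N/5}$. Among affine circuits this is the worst case, up to a constant factor.

**Theorem 9** *Let $C$ be affine and let $\pi(e,w)=N\ge1$. Then some ordinary test path $p\le e$ for $w$ satisfies*
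$$|\Delta(e,w)|\le3.2\cdot4^{N/5}\,|\Delta(p,w)|.$$

**Proof** We use the following result of Adamaszek (2014, Theorem 3.1 and Remark 2.2). In any graph with $j$ vertices, the sum of $(-1)^{|I|}$ over all independent sets $I$, including the empty set, has absolute value at most $4^{j/5}$.

Order the free paths from $w$ to $z$ by inclusion of their wire sets. For each such path $P$, choose a test path $p_P\le e$ along $P$. By (1), $\Delta(p_P,w)=\sum_{Q\le P}t_Q$.

Let $c_P$ be the sum of $(-1)^{|I|}$ over all chains $I$ of paths strictly above $P$, including the empty chain. Grouping the nonempty chains by their least element gives $c_Q=1-\sum_{P>Q}c_P$. Therefore
$$\sum_Pc_P\,\Delta(p_P,w)=\sum_Qt_Q\sum_{P\ge Q}c_P=\Delta(e,w).$$

Chains are the independent sets of the incomparability graph, so $|c_P|\le4^{j/5}$ if at most $j$ paths lie strictly above $P$. Listing the paths by nonincreasing length gives
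$$\sum_P|c_P|\le\sum_{j=0}^{N-1}4^{j/5}<3.2\cdot4^{N/5}.$$
Take $p$ to be a $p_P$ with the largest absolute effect. ■

## 6. Verifying Boolean Probabilistic Circuits

The algorithm of Angluin et al. (2009a) checks the gate of $w$ by comparing $p$, $p|_{w=0}$ and $p|_{w=1}$ for test paths $p$. We call these three experiments the **probes** of $p$. Our bounds control how accurately the probes must be measured.

**Theorem 10** *Let $C$ be a Boolean circuit with $n$ wires, fan-in at most $k$, and at most $N$ paths from each wire to the output. For every $g$ there is a set $U$ of at most $3n2^k$ probes of $g$-gap test paths with the following property. If $C'$ has the same graph and output, and $d(C(q),C'(q))\le\eta$ for all $q\in U$, then $C'$ is $2nA_g(N)\eta$-behaviorally equivalent to $C$.*

**Proof** Consider a wire $w$ that has a path to the output, and an assignment $y$ to its inputs. Among the $g$-gap test paths for $w$ that fix these inputs to $y$, choose $p$ with the largest absolute effect in $C$. Put its probes in $U$.

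Let $x$ and $x'$ be the probabilities that the gates of $w$ in $C$ and $C'$ output 1 on $y$. Then
$$(x-x')\Delta(p,w)=C(p)(1)-x'C(p|_{w=1})(1)-(1-x')C(p|_{w=0})(1).$$
The right side vanishes if $C$ is replaced by $C'$, so its absolute value is at most $2\eta$. By the choice of $p$, every experiment $e$ that leaves $w$ free and fixes its inputs to $y$ satisfies
$$|x-x'|\,|\Delta(e,w)|\le2A_g(N)\eta.$$
The left side is the distance by which $C(e)$ moves when the gate of $w$ is replaced by its gate in $C'$. For a wire with no path to the output, this distance is zero.

Lemma 13 of Angluin et al. (2009a) states that if this distance is at most $\eta'$ for every wire and every such experiment, then the circuits are $n\eta'$-behaviorally equivalent. The theorem follows. ■

Take $g=\lfloor\log N\rfloor$ and $\eta=\varepsilon/(2nN^4)$. By Hoeffding's bound, $\mathrm{poly}(n,2^k,N,1/\varepsilon)$ nonadaptive queries to these probes distinguish $C$ from every circuit on its graph that is not $\varepsilon$-behaviorally equivalent to it, with success probability $2/3$.

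Ordinary test paths cannot do this. Consider the two versions of $C_m$ in which the gate of $w$ is the constant 0 and the constant 1. They have $n=10m$ wires and at most $5m$ paths from any wire to the output. With all wires free, their outputs are at distance more than $3/5$. Yet a probe of an ordinary test path either fixes $w$ or is a test path for $w$, so it gives a distance of less than $4^{-m}$. By coupling the answers, even an adaptive tester restricted to such probes needs at least $4^{n/10}/3$ queries to tell the two circuits apart with probability $2/3$.

## 7. Function Injection and Non-Boolean Circuits

Angluin et al. (2009a) also allow an experiment to **transform** a wire, by applying a possibly randomized map of $\Sigma$ to the output of its gate. In a **functional test path** for $w$, the free and transformed wires form a directed path from $w$ to $z$. A **2-partition** is a map that splits $\Sigma$ into at most two classes and sends each class to one of its members. Constant maps are 2-partitions, so gaps can be made by function injection.

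Their Lemma 20 uses 2-partitions to extend their Boolean bound, which can be exponential in the number of paths, to all alphabets. The same device extends our polynomial bound.

**Theorem 11** *Let $C$ be a circuit over any finite alphabet, let $\pi(e,w)\ge1$, and let $\sigma,\tau\in\Sigma$. There is a functional test path $p\le e$ for $w$, using only 2-partitions, such that*
$$d(C(e|_{w=\sigma}),C(e|_{w=\tau}))\le\pi(e,w)^4\;d(C(p|_{w=\sigma}),C(p|_{w=\tau})).$$

**Proof** Let $D$ be the left side and $N=\pi(e,w)$. We may assume that $D>0$ and $w\ne z$. Apply Lemma 2 and fix the wires off the resulting path. Follow the gate of each $v_i$, for $i\ge1$, by the 2-partition that sends $S_i$ to $\sigma_i$ and its complement to $\tau_i$.

Renaming $\sigma_i$ as 1 and $\tau_i$ as 0 gives a Boolean circuit $K$ as in Section 4.1, with $\lambda_1\cdots\lambda_\ell\ge D/N$. By (3) and (4) with $g=\lfloor\log N\rfloor$, some experiment on $K$ gives $v_0$ an absolute effect of at least $D/N^4$. Perform this experiment in $C$, using the chosen 2-partitions on its free wires other than $v_0$ and constant maps on its fixed wires. ■

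The exponent cannot be reduced to 1, even for Boolean circuits. The reason is that negating an input of a parity gate changes only the sign of an effect.

**Theorem 12** *For every $\ell\ge1$ there are a Boolean circuit, an experiment $e$ and a wire $w$ with $\pi(e,w)=8^\ell$ such that every functional test path $p$ for $w$ satisfies*
$$|\Delta(e,w)|>\pi(e,w)^{1.23}\,|\Delta(p,w)|.$$

**Proof** For $0<\theta<1/2$, define a circuit $H_k$ with wires $w,u_1,\dots,u_k,z$. The wire $w$ has no inputs. Each $u_i$ has input $w$ and equals 1 with probability $\theta w$. The gate of $z$ computes $u_1\oplus\dots\oplus u_k$ and, if $w=0$, negates the result with probability $\theta/2$. There are $k+1$ paths from $w$ to $z$.

Suppose $j$ of the wires $u_i$ are free or negated, the others are constant, and $z$ is free or negated. The constants and negations can only complement the output. So the absolute effect of $w$ is
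$$\left|\frac{1-(1-2\theta)^j}{2}-\frac\theta2\right|,$$
which equals $\theta/2$ for both $j=0$ and $j=1$.

A directed path contains at most one $u_i$. Every randomized map of $\{0,1\}$ is a mixture of the identity, NOT and the two constants, and a constant map on $z$ gives effect zero. Hence every functional test path has absolute effect at most $\theta/2$. The effect with all wires free exceeds this by the factor
$$\frac{1-(1-2\theta)^k}{\theta}-1.$$
For $k=7$ and $\theta=1/2000$, this factor is more than $12.95>8^{1.23}$.

Connect $\ell$ copies of $H_7$ in series and let $e$ leave all wires free. A functional test path restricts to one on each copy. Measuring each junction after its transformation, the effects of the copies multiply, and the claim follows. ■

In particular, injecting NOT does not reduce the attenuation to the number of paths. Five wires are enough for a counterexample: $H_3$ with $\theta=1/20$ has four paths and attenuation $4.42$. It has the same graph as the circuit in Figure 6 of Angluin et al. (2009a), which suggested their question.

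## 8. Discussion and Open Problems

Two constants remain undetermined. For ordinary test paths and arbitrary Boolean gates, the base of the exponential is at least $4^{1/5}$ by Theorem 7. It is at most 2 by Lemma 10 of Angluin et al. (2009a), because at most $N-1$ wires of a path can originate shortcuts. Theorem 9 shows that any example with a base larger than $4^{1/5}$ must use gates that are not affine. For functional test paths, the best exponent of $N$ lies between $1.23$ and $4$.

We also do not know whether NOT alone, with no constant maps on the path, gives attenuation polynomial in the number of paths.

Finally, our upper bounds show that informative experiments exist, but they do not give an efficient way to find them in an unknown circuit. A long path may have many side inputs whose values must be chosen together. It would be interesting to identify classes of deep circuits with few paths in which this search is tractable, so that test paths with gaps lead to polynomial time learning.
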